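# Sharp Hölder Thresholds for Axisymmetric Aerial Vehicles with Bounded Thrust and Torque: From Finite-Time Tracking to Power Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cascaded geometric controllers differentiate the force model twice. We determine how much smoothness tracking actually requires, for an axisymmetric vehicle with bounded thrust and torque and a feasible desired trajectory with strict input margins. The force may vary arbitrarily in time, and is Hölder continuous with exponent $\alpha<1$ in position and $\beta<1$ in velocity. If $\alpha>1/2$ and $\beta>2/3$, small errors can be removed in finite time, with no derivative of the model and no acceleration or jerk feedback. If $\alpha<1/2$ or $\beta<2/3$, no causal controller guarantees exponential convergence. From any nonzero position or velocity error, the worst-case position error after time $t$ is then at least of order $t^{-\gamma}$, where $\gamma=\min\{4/(2-\alpha),\,(4-\beta)/(2-\beta)\}$. We attain this rate when the desired thrust direction is constant and the force differs between states by a sufficiently small amount. The controller that does so spins the vehicle up and closes the position loop through thrust alone.

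## I. Introduction

An aerial vehicle with a body-fixed thrust axis must rotate before it can push sideways. Frazzoli et al. [1] and Lee et al. [2] handled this by nesting an attitude loop inside a position loop. The attitude loop needs two derivatives of the commanded force, so any aerodynamic model in that command is differentiated twice. This is harmless for simple drag laws [3], but not for models fitted to data. Lopez [4] identified model differentiation, together with the acceleration and jerk feedback it entails, as a main weakness of the architecture. He asked whether another strategy could keep exponential tracking without these requirements.

Existing designs address neighboring questions. Incremental inversion replaces the force model by measured acceleration [5], and Lipschitz constraints give error bounds for learned models [6]. Recent work provides error bounds under linear drag [7], global tracking under thrust and torque saturation [8], and practical tracking through free fall [9]. For integrator chains, homogeneous sliding controllers are known to tolerate certain unmatched non-Lipschitz terms [10], [11]. These are guarantees for particular controllers. To our knowledge, neither the smoothness that every controller needs nor the best performance without it has been determined.

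This work answers both questions for axisymmetric vehicles with bounded inputs and desired trajectories with strict margins. For a force with Hölder exponents $\alpha$ in position and $\beta$ in velocity, the results are as follows.

- If $\alpha>1/2$ and $\beta>2/3$, finite-time tracking is possible without differentiating the model or measuring acceleration or jerk. The result is local, and becomes global when the force differs little between states (Theorem 1).
- If $\alpha<1/2$ or $\beta<2/3$, no causal controller makes a nonzero translational error decay faster than $t^{-\gamma}$ in the worst case, where

$$\gamma=\min\Big\{\frac{4}{2-\alpha},\ \frac{4-\beta}{2-\beta}\Big\}. \tag{1}$$

  Guaranteeing convergence at all requires unbounded angular velocity. If the desired thrust direction keeps turning, the bound worsens to $t^{-2}$ (Theorem 2).
- When the force differs little between states, $t^{-\gamma}$ is attained for a constant desired thrust direction, and $t^{-2}$ for a nearly constant one (Theorem 3).

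Theorem 1 combines known tools: dynamic extension [12] and Korobov's controllability function [13], also called an implicit Lyapunov function [14]. Its exponents are the ones suggested by weighted homogeneity. The main contribution is the pair of Theorems 2 and 3. An integrator chain does not predict them, because a rigid body can store angular momentum and so swing its thrust axis much faster than its torque limit suggests. Spinning flight [15] and oscillatory inputs [16] are established ideas. We show that spin is necessary below the threshold, and find exactly how much it can achieve.

*Notation:* The Euclidean norm is $\|\cdot\|$, the cross product matrix is $[\cdot]_\times$, and $\hat e_1,\hat e_2,\hat e_3$ is the standard basis. Differential equations hold almost everywhere. The constant $C$ may change from line to line.

## II. Preliminaries

With unit mass and an additional force $f$, the dynamics considered in [4] are

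$$\ddot r=TR\hat e_3-g+f(t,r,\dot r),\qquad \dot R=R[\omega]_\times,\qquad J\dot\omega=-\omega\times J\omega+\tau .$$

We assume $J=\mathrm{diag}(J_1,J_1,J_3)$, as for a symmetric quadrotor. Define the thrust axis $b=R\hat e_3$, the scaled angular momentum $h=RJ\omega/J_1$, and the scaled torque $a=R\tau/J_1$. Since $h-R\omega$ is parallel to $b$,

$$\ddot r=Tb-g+f(t,r,\dot r),\qquad \dot b=h\times b,\qquad \dot h=a . \tag{2}$$

Inputs are *admissible* if they are measurable, $0\le T\le\bar T$, and $\|a\|\le\bar a$. Heading plays no role below.

Fix a desired trajectory $(r_d,b_d,h_d,T_d,a_d)$ with $\dot b_d=h_d\times b_d$ and $\dot h_d=a_d$. We assume strict margins: for some $\kappa\in(0,1]$,

$$\kappa\le T_d\le\bar T-\kappa,\qquad \|a_d\|\le\bar a-\kappa,\qquad \|h_d\|,\ |\dot T_d|,\ |\ddot T_d|\le 1/\kappa . \tag{3}$$

A *vehicle constant* is a positive number depending only on $\bar T,\bar a,\kappa$. Write $F=Tb$ and $F_d=T_db_d$. By (3), $\dot F_d$ and $\ddot F_d$ are bounded by vehicle constants.

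Fix $\alpha,\beta\in(0,1)$ and $L,M>0$, and let

$$\varphi(e,v)=\min\{L(\|e\|^\alpha+\|v\|^\beta),\,M\}.$$

The class $\mathcal F$ consists of the forces that are measurable in $t$ and satisfy

$$\|f(t,r,v)-f(t,r',v')\|\le\varphi(r-r',v-v'),\qquad f(t,r_d,\dot r_d)=f_d(t):=\ddot r_d-F_d+g .$$

The first condition is Hölder continuity, with $M$ bounding how much the force can differ between two states. The second says that the desired trajectory is feasible. The error $e=r-r_d$ obeys

$$\ddot e=F-F_d+\Delta,\qquad \Delta=f-f_d,\qquad \|\Delta\|\le\varphi(e,\dot e). \tag{4}$$

In particular, $\|\ddot e\|\le 2\bar T+M$. Since $\varphi$ is even and subadditive, the force $f_d(t)+\varphi(r-r_d,v-\dot r_d)\,n(t)$ belongs to $\mathcal F$ for every measurable $n$ with $\|n\|\le1$.

## III. Main Results

### A. Overview

We first construct a finite-time controller above the threshold. We then prove a lower bound for all controllers below it, and match that bound with a spinning controller. Solutions of (2) need not be unique, so we describe a controller by the solutions it permits.

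**Definition 1.** Fix an initial state. A *causal controller* assigns to each $f\in\mathcal F$ a nonempty set of solutions of (2) on $[0,\infty)$ with admissible inputs. If two forces agree before time $t_0$, their solution sets must have the same restrictions to $[0,t_0]$. The *worst-case error* $\mathcal E(t)$ is the supremum of $\|e(t')\|$ over all $t'\ge t$, all $f\in\mathcal F$, and all assigned solutions.

**Remark 1.** Such a controller may be dynamic, adaptive, or discontinuous. It may use the entire desired trajectory, the force field up to the present, and exact values of every derivative of the state that exists.

Over a short time $s$, bounded torque changes the tilt, lateral velocity, and lateral position by amounts of order $s^2$, $s^3$, and $s^4$. The force produced by errors of that size should therefore be compared with $s^2$. Define

$$\ell(s)=L(s^{4\alpha}+s^{3\beta}),\qquad \Lambda=\lim_{s\downarrow0}\ell(s)/s^2 .$$

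Then $\Lambda=0$ if $\alpha>1/2$ and $\beta>2/3$, and $\Lambda=\infty$ if $\alpha<1/2$ or $\beta<2/3$. In the remaining, critical cases, $\Lambda$ equals $L$ or $2L$.

### B. Finite-Time Tracking Above the Threshold

**Theorem 1.** *There is a vehicle constant $\Lambda_0$ such that the following hold whenever $\Lambda<\Lambda_0$.*

1. *There is a feedback using only $r,\dot r,b,h$, the desired trajectory, and two thrust integrators with this property. For all $f\in\mathcal F$ and all initial states close enough to the desired one, the inputs are admissible and $e\equiv0$ after a finite time. The peak error and the settling time tend to zero with the initial error, uniformly in $f$.*
2. *If a further force of norm at most $\delta$ is added and $\delta$ is small enough, the same feedback gives $\|e\|\le(\delta/\Lambda_0)^2$ after a finite time.*
3. *If $M$ is small enough in terms of $L,\alpha,\beta,\bar T,\bar a,\kappa$, then from every initial state some causal controller has $\mathcal E(t)=0$ for all large $t$.*

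*Proof.* Make $T$ and $\dot T$ controller states, initialized at their desired values. Then

$$\ddot F=\ddot Tb+2\dot T\,h\times b+T\big(a\times b+h\times(h\times b)\big).$$

For $T>0$, the map $(\ddot T,a)\mapsto(\ddot F,a^\top b)$ is an affine bijection. We may therefore impose

$$\ddot F=\ddot F_d+u,\qquad a^\top b=a_d^\top b_d .$$

The second condition keeps the spin error $h^\top b-h_d^\top b_d$ constant.

For $F\ne0$, the pair $(T,a)$ is a smooth function of $(F,\dot F,\ddot F,h^\top b,a^\top b)$, and it equals $(T_d,a_d)$ at the desired values. By (3), there is a vehicle constant $\mu_0\le\kappa/2$ such that the inputs are admissible whenever $F-F_d$, $\dot F-\dot F_d$, $u$, and the spin error all have norm at most $\mu_0$.

The vector $x=(e,\dot e,F-F_d,\dot F-\dot F_d)$ satisfies

$$\dot x=Ax+Bu+(0,\Delta,0,0),$$

where $(A,B)$ is a chain of four integrators with $3\times3$ blocks. The last two blocks of $x$ are computed from $T,\dot T,b,h$. They are not measurements of acceleration or jerk.

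Let $G=\mathrm{diag}(4I,3I,2I,I)$ and $Y(s)=\exp(-As)BB^\top\exp(-A^\top s)$, and set

$$Q=\int_0^1(1-s)Y\,ds,\qquad Q_0=\int_0^1Y\,ds,\qquad P=Q^{-1}.$$

Both $Q$ and $Q_0$ are positive definite by controllability. We have $AY+YA^\top=-Y'$ and $GY+YG=2Y+sY'$, so integration by parts gives

$$AQ+QA^\top=BB^\top-Q_0,\qquad GQ+QG=Q_0 . \tag{5}$$

For $x\neq0$, define $\rho>0$, $z$, and $u$ by

$$z=\mu^{-1}\rho^{-G}x,\qquad z^\top Pz=1,\qquad u=-\tfrac{\mu}{2}B^\top Pz .$$

By the second identity in (5), $z^\top Pz$ has a negative derivative in $\rho$. Hence $\rho(x)$ is unique and smooth, and it extends continuously by $\rho(0)=0$. At $x=0$, solutions are taken in the sense of Filippov.

Choose the vehicle constant $\mu$ so that $\mu\|z\|\le\mu_0$ and $\|u\|\le\mu_0$ whenever $z^\top Pz=1$. Then $\|e\|\le\rho^4$ and $\|\dot e\|\le\rho^3$. The inputs are admissible while $\rho\le1$, provided the initial spin error is at most $\mu_0$.

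Along solutions with $x\ne0$,

$$\rho\dot z=\big(A-\tfrac12BB^\top P-\dot\rho\,G\big)z+\frac{(0,\Delta,0,0)}{\mu\rho^2}.$$

Multiplying by $2z^\top P$, and using $z^\top P\dot z=0$ and (5), gives

$$(1+\dot\rho)\,z^\top PQ_0Pz=\frac{2z^\top P(0,\Delta,0,0)}{\mu\rho^2}.$$

Consequently, for some vehicle constant $\Lambda_0$,

$$\dot\rho\le-1+\frac{\|\Delta\|}{4\Lambda_0\rho^2}. \tag{6}$$

If $\Lambda<\Lambda_0$, choose $\rho_0\le1$ such that $\ell(\rho)\le\Lambda_0\rho^2$ on $(0,\rho_0]$. With the additional force included in $\Delta$, we have $\|\Delta\|\le\ell(\rho)+\delta$. Thus $\dot\rho\le-1/2$ whenever $\sqrt{\delta/\Lambda_0}<\rho\le\rho_0$. For $\rho(0)<\rho_0$ and $\delta<\Lambda_0\rho_0^2$, it follows that

$$\rho(t)\le\max\big\{\rho(0)-t/2,\ \sqrt{\delta/\Lambda_0}\big\}.$$

This proves parts 1 and 2.

For part 3, let $2M<\Lambda_0\rho_0^2$. Hold $T=T_d$ and use Lemma 2 of the Appendix to reach $(b,h)=(b_d,h_d)$. Next choose a cubic $e_0(t)$ that joins the current $(e,\dot e)$ to $(0,0)$ slowly enough that $\|\ddot e_0\|\le M$, and extend it by zero. Apply the feedback with $e-e_0$ in place of $e$.

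Now $x$ starts at zero and the disturbance $\Delta-\ddot e_0$ has norm at most $2M$. By (6), $\rho$ stays below $\rho_0$. Once $e_0$ has vanished, part 1 applies. All durations can be bounded uniformly in $f$, because $\ddot e$ is bounded. ∎

### C. A Lower Bound for Every Causal Controller

Define the vehicle constants

$$C_1=1+\bar T\bar a,\qquad C_2=16(C_1+1),\qquad \Lambda_1=(5\pi)^3C_2 .$$

Throughout this subsection, $\Lambda>\Lambda_1$. Fix $s_*\in(0,1/2]$ such that

$$\Lambda_1s^2\le\ell(s)\le M\qquad\text{for }0<s\le s_* . \tag{7}$$

We compare the actual thrust axis with its torque-free motion. Given the state at a time $t_0$, let $s=t-t_0$ and $b_0(s)=\exp(s[h(t_0)]_\times)\,b(t_0)$. This curve sweeps a cone at the rate $\Omega=\|h(t_0)\|$. Let $\theta$ be the sine of the cone's half-angle, with $\theta=0$ if $\Omega=0$. Then $\|\dot b_0\|=\theta\Omega$ and $\|\ddot b_0\|=\theta\Omega^2$.

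**Lemma 1.** *Every admissible input gives $\|b-b_0\|\le\bar as^2/2$. There is also a unit vector $n(s)\perp b_0(s)$ with $\|\dot n\|\le\theta\Omega$ and $\|\ddot n\|\le2\theta\Omega^2$.*

*Proof.* We have $\frac{d}{ds}(b-b_0)=h(t_0)\times(b-b_0)+(h-h(t_0))\times b$. The first term preserves the norm, and the second has norm at most $\bar as$. This gives the first claim.

For the second, take a unit vector $n(0)\perp b_0(0)$ and solve $\dot n=-(n^\top\dot b_0)b_0$. This preserves both length and orthogonality. Moreover, $\ddot n=-(n^\top\ddot b_0)b_0-(n^\top\dot b_0)\dot b_0$, which gives the bounds. ∎

The first consequence is that stability fails even for a known, time-invariant force.

**Proposition 1.** *Let the desired trajectory be hover at the origin with $b_d=\hat e_3$ and $h_d=0$, and let $f(r,v)=\varphi(r,v)\hat e_1$. Start at the desired state, except that $\dot r(0)=v_0\hat e_1$ with $v_0>0$. Then every admissible input gives $\|r(s_*)\|\ge s_*^4$, however small $v_0$ is.*

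*Proof.* Let $r_1=\hat e_1^\top r$. As long as $\dot r_1>4t^3$ and $t\le s_*$, we have $r_1\ge t^4$. Lemma 1 and (7) then give

$$\ddot r_1\ge\ell(t)-\bar T\bar at^2/2\ge12t^2 .$$

Hence $\dot r_1-4t^3$ cannot decrease from its initial value $v_0$ on $[0,s_*]$. ∎

Proposition 1 does not rule out later convergence. Once the vehicle is coning, it can produce lateral force by timing its thrust, without waiting for the torque to act. The next proposition bounds what this can achieve.

**Proposition 2.** *There is $c>0$, depending only on $L,M,\alpha,\beta,\bar T,\bar a,\kappa$, with the following property. Consider three solutions on $[t_0,t_0+1]$ with arbitrary admissible inputs and the same state at $t_0$, subject respectively to*

$$\Delta=0,\qquad \Delta=+\varphi(e,\dot e)\,n,\qquad \Delta=-\varphi(e,\dot e)\,n ,$$

*where $n$ is given by Lemma 1. If $(e,\dot e)(t_0)\ne0$ and $W\ge\max\{1,\Omega\}$, then $\|e\|>cW^{-\gamma}$ somewhere on one of the three solutions.*

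*Proof.* Suppose that $\|e\|\le\varepsilon:=cW^{-\gamma}$ on all three solutions. We derive a contradiction for small $c$.

Since $\gamma>2$, we have $\varepsilon\le c$ and $\varepsilon\Omega^2\le c$. Since $\ddot e$ is bounded, Taylor's formula with step $\sqrt\varepsilon$ gives $\|\dot e\|\le C\sqrt\varepsilon$. For small $c$, the cap $M$ in $\varphi$ is therefore inactive.

*Step 1: separation of two solutions.* Let $e^\pm$ be the errors of the last two solutions, and set

$$q=e^+-e^-,\qquad \Phi=\varphi(e^+,\dot e^+)+\varphi(e^-,\dot e^-),\qquad I(s)=\int_0^s\Phi .$$

Lemma 1 gives $|T\,b^\top n|\le\bar T\bar as^2/2$ on each solution. Hence

$$\frac{d}{ds}\big(\dot q^\top n-q^\top\dot n\big)=\ddot q^\top n-q^\top\ddot n\ge\Phi-\bar T\bar as^2-2\theta\Omega^2\|q\|.$$

Integrating from $q(0)=\dot q(0)=0$ yields

$$\min\Big\{\dot q^\top n,\ \frac{d}{ds}(q^\top n)\Big\}\ge I(s)-\bar T\bar as^3-Z(s), \tag{8}$$

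where

$$Z(s)=2\theta\Omega\|q(s)\|+2\theta\Omega^2\int_0^s\|q\|$$

accounts for coning. We claim that some $s_1\in(0,s_*]$ satisfies

$$I(s_1)\ge C_2s_1^3,\qquad Z(s)\le\tfrac12I(s)+s^3\quad\text{for all }s\in[s_1,1]. \tag{9}$$

To prove the claim, let $c_0$ be the vehicle constant of Lemma 3 in the Appendix, and put

$$K=\max\{(5\pi/c_0)^2,\ 4/\kappa,\ \Lambda_1/c_0\},\qquad \Omega_0=\max\{1/c_0,\ 5\pi/s_*\}.$$

*Step 2: weak coning.* Suppose that $\Omega<\Omega_0$ or $\theta\Omega^2<K$. Then $\theta\Omega$ and $\theta\Omega^2$ are at most $\max\{K,\Omega_0^2\}$. Also,

$$\|q(s)\|\le\int_0^s\big(\|\dot e^+\|+\|\dot e^-\|\big)\le L^{-1}(C\sqrt\varepsilon)^{1-\beta}I(s).$$

Thus $Z\le I/2$ on $[0,1]$ for small $c$. The function $\Phi$ is continuous and $\Phi(0)>0$, so every sufficiently small $s_1$ satisfies (9).

*Step 3: strong coning.* Suppose that $\Omega\ge\Omega_0$ and $\theta\Omega^2\ge K$. Take $c\le c_0$ and $s_1=5\pi/\Omega$. Then $s_1\le\min\{s_*,c_0\sqrt\theta\}$.

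Let $\eta=\kappa\theta/(4\Omega^2)$. The choice of $K$ gives $\eta\ge\Omega^{-4}$. Applying Lemma 3 on $[0,s_1]$ to the solution with $\Delta=0$ gives $\eta\le\varepsilon$.

Now let $\mathcal J\subset[0,c_0\sqrt\theta]$ be any interval of length $s_1$. For the solution $e^+$, either $\int_{\mathcal J}\|\Delta\|>c_0\theta/\Omega$ or Lemma 3 applies. In both cases,

$$\int_{\mathcal J}\Phi\ge\frac D\Omega,\qquad D:=\min\big\{c_0\theta,\ L(\eta^\alpha+(\eta\Omega)^\beta)\big\}. \tag{10}$$

By (7), $D\ge\min\{c_0K\Omega^{-2},\ell(1/\Omega)\}\ge\Lambda_1\Omega^{-2}$. Therefore $I(s_1)\ge\Lambda_1\Omega^{-3}=C_2s_1^3$, which is the first part of (9).

For the second part, use $\theta\Omega^2=4\eta\Omega^4/\kappa$, $\eta\le\varepsilon$, and $\Omega\le W$ to obtain

$$\frac{L(\eta^\alpha+(\eta\Omega)^\beta)}{\varepsilon\theta\Omega^2}\ge\frac{\kappa L}{4}\big(\varepsilon^{\alpha-2}W^{-4}+\varepsilon^{\beta-2}W^{\beta-4}\big)\ge\frac{\kappa L}{4c}.$$

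The last inequality uses the value of $\gamma$: by (1), either the first term in parentheses equals $c^{\alpha-2}$ or the second equals $c^{\beta-2}$. We also have $c_0\theta/(\varepsilon\theta\Omega^2)\ge c_0/c$. Hence $D\ge100\pi\,\varepsilon\theta\Omega^2$ for small $c$.

Since $\|q\|\le2\varepsilon$, we have $Z(s)\le5\varepsilon\theta\Omega^2s$ for $s\ge s_1$. There are two cases.

- If $s\le c_0\sqrt\theta$, summing (10) over consecutive intervals gives $I(s)\ge sD/(10\pi)\ge2Z(s)$.
- If $s>c_0\sqrt\theta$, then $Z(s)\le5c\,s^3/c_0^2\le s^3$ for small $c$.

This proves (9).

*Step 4: growth.* By (8) and (9), both rates in (8) are at least $I(s)/2-C_1s^3$ on $[s_1,1]$.

Suppose $I(s)\ge C_2s^3$ for some $s\in[s_1,s_*]$. On $[s,2s]$, both rates are then at least $(C_2/2-8C_1)s^3=8s^3$. So $\|\dot q\|\ge8s^3$ throughout that interval, and $|q^\top n|\ge2s^4$ on at least half of it. On that half, one of $\|e^\pm\|$ is at least $s^4$ and one of $\|\dot e^\pm\|$ is at least $s^3$, which gives $\Phi\ge\ell(s)$. Consequently,

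$$I(2s)\ge\tfrac12s\,\ell(s)\ge\tfrac12\Lambda_1s^3\ge C_2(2s)^3 .$$

Starting at $s_1$ and doubling until $s_*$ is passed gives $I(1)\ge C_2s_*^3$. But $I(1)\le2L\big(c^\alpha+(C\sqrt c)^\beta\big)$, which is a contradiction for small $c$. ∎

Call the desired trajectory *persistently turning* if there is $S>0$ such that

$$\inf_{t_0\ge0,\ \|v\|=1}\ \max_{t\in[t_0,t_0+S]}\|v\times b_d(t)\|>0 . \tag{11}$$

**Theorem 2.** *Let $\Lambda>\Lambda_1$, which holds whenever $\alpha<1/2$ or $\beta<2/3$. Fix an initial state with $(e,\dot e)(0)\ne0$. There is $c'>0$ such that every causal controller satisfies the following.*

1. *$\mathcal E(t)\ge c't^{-\gamma}$ for all $t\ge1$.*
2. *If all its solutions obey $\|h\|\le W$ for some $W\ge1$, then $\mathcal E(t)\ge c'W^{-\gamma}$ for all $t$.*
3. *If the desired trajectory is persistently turning, then $\mathcal E(t)\ge c't^{-2}$ for all $t\ge1$.*

*Proof.* Suppose an assigned solution for some $f\in\mathcal F$ has $(e,\dot e)(t_0)\neq0$. Keep $f$ before $t_0$, and replace it afterward by each of the three forces of Proposition 2. The resulting forces belong to $\mathcal F$. By causality, each has an assigned solution that continues the given one. On one of these, at some $t_1\in[t_0,t_0+1]$,

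$$\|e(t_1)\|>\varepsilon(t_0):=c\,(1+\|h(0)\|+\bar at_0)^{-\gamma}.$$

Put $t_0'=t_1+\min\{1,\sqrt{\varepsilon(t_0)/(2\bar T+M)}\}$. Then $(e,\dot e)(t_0')\ne0$, since otherwise the bound on $\ddot e$ would give $\|e(t_1)\|\le\varepsilon(t_0)/2$. The argument can therefore be repeated from $t_0'$.

The steps $t_0'-t_0$ are at most $2$, and they are bounded away from zero on bounded time intervals. Starting from $t_0=0$, the iteration thus visits every interval $[t,t+2]$. Hence $\mathcal E(t)\ge\varepsilon(t+2)$, which proves part 1. Part 2 follows in the same way with $\varepsilon=cW^{-\gamma}$.

For part 3, the same iteration applies once we find a continuation on which $\|e\|>c_1W^{-2}$ somewhere in $[t_0,t_0+S+2]$. Here $W\ge\max\{1,\Omega\}$, and $c_1$ is a small constant. Let $\Omega_1$ be a large constant. If $\Omega\le\Omega_1$, Proposition 2 gives an error above $c\,\Omega_1^{-\gamma}$, which suffices.

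If $\Omega>\Omega_1$, take $\Delta=0$ and suppose that $\|e\|\le c_1\Omega^{-2}$ throughout the interval. There, $\|h-h(t_0)\|\le\bar a(S+2)$, so

$$b(t)\times\ddot e(t+s)=-b(t)\times F_d(t)+O(\Omega s).$$

A second difference of $e$ with step $c_1^{1/3}/\Omega$ gives $b\times F_d=O(c_1^{1/3})$ on $[t_0,t_0+S+1]$. By continuity, $b=\pm b_d+O(c_1^{1/3})$ there, with a fixed sign. Integrating $\dot b=h\times b$ over $[t,t+1/\Omega]$ now gives

$$\Omega^{-1}h(t_0)\times b_d(t)=O(c_1^{1/3}+\Omega_1^{-1})\qquad\text{for }t\in[t_0,t_0+S].$$

This contradicts (11) when $\Omega_1$ is large and $c_1$ is small. ∎

### D. Optimal Tracking by Spin-Up

Part 2 of Theorem 2 shows that a convergent controller must use unbounded spin. We now let the thrust axis sweep a narrowing cone at a growing rate. This attitude motion is planned in advance, and position feedback acts only on the thrust magnitude.

**Theorem 3.** *There is a vehicle constant $M_0$ such that the following hold for $M\le M_0$, all $L,\alpha,\beta$, and every initial state.*

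1. *If $b_d$ is constant, some causal controller achieves $\mathcal E(t)=O(t^{-\gamma})$.*
2. *If $b_d$ stays within $M_0/\bar T$ of a fixed unit vector, some causal controller achieves $\mathcal E(t)=O(t^{-2})$.*

*Neither controller evaluates $f$ or uses acceleration or jerk feedback.*

*Proof.* Choose coordinates in which the fixed direction is $\hat e_3$. Put $p=\gamma-2\in(0,1)$ in part 1, and $p=0$ in part 2. Shifting the clock by a fixed amount does not affect the claims.

*Step 1: attitude motion.* Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $[0,1]$ and $\chi(s)=2/s$ for $s\ge3$. Define

$$\lambda=\bar a/2,\qquad \psi=\lambda t^2/2,\qquad k(\psi)=(\cos\psi,\sin\psi,0),\qquad \theta(t)=\theta_0\,\chi(t/t_*)^p,$$

where $\theta_0$ and $t_*$ are chosen below. Uniformly in $t_*$ and $p$, we have $|\dot\theta|\le C\theta/t$ and $|\ddot\theta|\le C\theta/t^2$. Also,

$$\tfrac12\theta_0(t_*/t)^p\le\theta(t)\le3\theta_0(t_*/t)^p\qquad\text{for }t\ge t_* . \tag{12}$$

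With $y=\hat e_3+\theta k(\psi)$ and $\vartheta=\arctan\theta$, prescribe

$$b=y/\|y\|,\qquad h=\lambda t\,\hat e_3+\dot\vartheta\,k'(\psi),\qquad T=(T_d+w)\|y\| .$$

These satisfy $\dot b=h\times b$, and $\|\dot h\|\le\lambda+C\theta_0$ for $t\ge1$. Choose the vehicle constant $\theta_0\le\kappa/2$ so small that the inputs are admissible whenever $|w|\le\theta_0$.

The $j$th revolution starts at $t_j=\sqrt{4\pi j/\lambda}$ and lasts $\tau_j=t_{j+1}-t_j\sim2\pi/(\lambda t_j)$. We begin at a large index $j_0$, with $t_*\ge t_{j_0}$. To reach the required attitude state, use Lemma 2 to join the periodic torque-free motion through that state. Set the clock to $t_{j_0}$ when the vehicle passes through it.

*Step 2: removal of the ripple.* Let $\zeta=-T_d\theta k(\psi)/(\lambda t)^2$. By (3),

$$\zeta=O(\theta/t^2),\qquad \dot\zeta=O(\theta/t),\qquad \ddot\zeta=T_d\theta k(\psi)+O(\theta/t).$$

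Choose a cubic $e_0$ that joins $(e-\zeta,\dot e-\dot\zeta)(t_{j_0})$ to $(0,0)$ with $\|\ddot e_0\|\le M_0$, and extend it by zero. Its duration can be chosen independently of $f$. By (4), the corrected error $\tilde e=e-\zeta-e_0$ starts at rest at zero and satisfies

$$\ddot{\tilde e}=wy+\tilde\Delta,\qquad \|\tilde\Delta\|\le\|\Delta\|+\|\ddot e_0\|+\bar T\|b_d-\hat e_3\|+C\theta/t . \tag{13}$$

*Step 3: one correction per revolution.* On the $j$th revolution, set $\theta_j=\theta(t_j)$ and

$$\sigma=\frac{t-t_j}{\tau_j},\qquad w=\theta_j\hat w,\qquad X=\tau_j^{-2}\,\mathrm{diag}(\theta_j^{-2},\theta_j^{-2},\theta_j^{-1})\,\tilde e .$$

Then (13) becomes

$$X''=\hat w\,(v(\sigma)+o(1))+\hat\Delta,\qquad v(\sigma)=(\cos2\pi\sigma,\ \sin2\pi\sigma,\ 1),$$

where $\|\hat\Delta\|\le\|\tilde\Delta\|/\theta_j^2$. The term $o(1)$ tends to zero as $j\to\infty$, uniformly in $t_*$ and $p$.

The six functions $v_i(\sigma)$ and $\sigma v_i(\sigma)$ are linearly independent, so $X''=\hat wv$ is controllable on $[0,1]$. Fix a linear map from $\Xi=(X(0),X'(0))$ to an input that steers this system to rest at zero, with $|\hat w|\le C_3\|\Xi\|$ and $C_3\ge1$. Apply this map on every revolution.

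Let $\nu=1/(8C_3)$, and suppose that

$$\|\tilde\Delta\|\le\nu\theta^2 . \tag{14}$$

If $\|\Xi\|\le1/C_3$, then $|\hat w|\le1$. For large $j_0$, the total perturbation of $X''=\hat wv$ is then at most $2\nu$. Thus $\|X\|,\|X'\|\le3$ during the revolution, and $\|(X,X')\|\le3\nu$ at its end. Passing to the next scaling multiplies this bound by $1+o(1)$, so the next $\Xi$ again has norm at most $1/C_3$.

By induction, for as long as (14) has held, the inputs are admissible and

$$\|e-e_0\|\le C_4\theta/t^2,\qquad \|\dot e-\dot e_0\|\le C_4\theta/t, \tag{15}$$

where $C_4$ is a vehicle constant.

*Step 4: verification of (14).* Set $M_0=\nu\theta_0^2/4$. By (12), $t\theta(t)\ge\theta_0t_{j_0}/2$ for all $t\ge t_{j_0}$. For large $j_0$, the last term of (13) is therefore at most $\nu\theta^2/4$. It follows that (14) holds while $\theta=\theta_0$. This proves part 2.

For part 1, choose $t_*$ after $e_0$ has vanished. By (1), $p(2-\alpha)\le2\alpha$ and $p(2-\beta)\le\beta$. Hence (12) gives, for $t\ge t_*$,

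$$\theta^{2-\alpha}t^{2\alpha}\ge(\theta_0/2)^{2-\alpha}t_*^{2\alpha},\qquad \theta^{2-\beta}t^{\beta}\ge(\theta_0/2)^{2-\beta}t_*^{\beta}.$$

If $t_*$ is large enough, it follows that

$$L\big((2C_4\theta/t^2)^\alpha+(2C_4\theta/t)^\beta\big)\le\nu\theta^2/2\qquad\text{for all }t\ge t_* .$$

So, after $t_*$, the bounds (15) with $2C_4$ in place of $C_4$ imply (14), which in turn implies (15) itself. By continuity, (15) holds for all time. Finally, (12) gives $\|e\|=O(t^{-2-p})=O(t^{-\gamma})$, uniformly in $f$. ∎

**Corollary 1.** *Let $\alpha<1/2$ or $\beta<2/3$, let $M\le M_0$, and let $(e,\dot e)(0)\neq0$. If $b_d$ is constant, the best decay of $\mathcal E(t)$ over all causal controllers has exact order $t^{-\gamma}$. If the trajectory is persistently turning and $b_d$ stays within $M_0/\bar T$ of a fixed unit vector, it has exact order $t^{-2}$.*

*Proof.* Combine Theorems 2 and 3. ∎

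**Remark 2.** The exponent $\gamma$ reflects a balance. At spin rate $W$, a position tolerance $\varepsilon$ permits a cone angle and a thrust modulation that are each of order $\varepsilon W^2$. Their product gives a lateral force of order $\varepsilon^2W^4$. That force must exceed $\varepsilon^\alpha+(\varepsilon W)^\beta$, the disturbance that the ripple itself provokes. Bounded torque allows $W$ to grow at most linearly in time.

### E. Theoretical Consequences & Practical Limitations

**Learned Models.** Parts 1 and 2 of Theorem 1 use the force bound only near the desired trajectory. They therefore cover every model that is uniformly Lipschitz there, including ReLU networks and quadratic drag at bounded speed. A desired trajectory can be generated by integrating the model forward with smooth inputs, so planning needs no model derivative either. A model error of size $\delta$ along that trajectory gives a tube of radius $O(\delta^2)$, however rough the error is.

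**Matched Uncertainty.** It is argued in [4] that the cascade makes translational uncertainties matched, as for a double integrator. A double integrator can reject any sufficiently small bounded force in finite time, with no continuity assumption. Theorem 2 shows that a vehicle with bounded thrust and torque cannot, under any causal architecture.

**Acceleration and Jerk Feedback.** The lower bounds allow these signals, and the matching controllers do not use them. Such feedback therefore changes neither the threshold exponents nor the rates in Corollary 1.

**Practical Limitations.** We assume known axisymmetric inertia, exact state measurements, and a force independent of attitude. The feedback of Theorem 1 is discontinuous at zero error. The controller of Theorem 3 needs ever faster spin and thrust modulation, so it establishes the optimal rate but is not a flight-ready design. For a vehicle with a spin limit, the relevant statement is the error floor in part 2 of Theorem 2.

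## IV. Concluding Remarks

For an axisymmetric vehicle with bounded inputs and strict margins, exact tracking of a feasible trajectory does not require a differentiable force model. The threshold Hölder exponents are $1/2$ in position and $2/3$ in velocity. Above both, small errors can be removed in finite time. Below either, worst-case convergence is at best a power law and requires unbounded spin, with the exact power given under the hypotheses of Corollary 1.

Three questions remain open. At the critical exponents, our results separate small $L$ from large $L$ but do not locate the transition. Below the threshold, we have only lower bounds when the desired thrust direction varies widely or $M$ is large. Finally, Lemma 1 uses axisymmetry, and three distinct moments of inertia may lead to a different power law.

## V. Appendix

**Lemma 2.** *Let $\dot b_1=h_1\times b_1$, where $\|b_1\|=1$, $h_1$ is bounded, and $\|\dot h_1\|\le\bar a-\kappa$. From every $(b,h)$, some admissible torque achieves $(b,h)=(b_1,h_1)$ in finite time.*

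*Proof.* First apply $a=\dot h_1-\kappa(h-h_1)/\|h-h_1\|$ until $h=h_1$. Let the rotation $U$ solve $\dot U=[h_1]_\times U$, and write $b=U\tilde b$ and $h=h_1+U\tilde h$. Then $U^\top b_1$ is constant, and

$$\dot{\tilde b}=\tilde h\times\tilde b,\qquad a=\dot h_1+h_1\times U\tilde h+U\dot{\tilde h}.$$

Rotate $\tilde b$ to $U^\top b_1$ about a fixed axis, from rest to rest. If this is done slowly enough, the last two terms of $a$ have total norm at most $\kappa$. ∎

The last lemma shows that, while the error and the disturbance are small, thrust modulation cannot hide the ripple caused by coning. It uses the notation $s,b_0,\Omega,\theta$ of Section III-C.

**Lemma 3.** *There is a vehicle constant $c_0<1$ with the following property. Let $\Omega\ge1/c_0$, and let $\mathcal J\subset[0,c_0\sqrt\theta]$ be an interval of length $5\pi/\Omega$. Suppose that a solution with admissible inputs satisfies*

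$$\sup_{\mathcal J}\|e\|\le c_0/\Omega^2,\qquad \int_{\mathcal J}\|\Delta\|\le c_0\theta/\Omega .$$

*Then each of the inequalities $\|e\|\ge\kappa\theta/(4\Omega^2)$ and $\|\dot e\|\ge\kappa\theta/(4\Omega)$ holds on a subset of $\mathcal J$ of measure at least $1/\Omega$.*

*Proof.* Here $O(\cdot)$ hides only vehicle constants that do not depend on $c_0$. The inclusion of $\mathcal J$ in $[0,c_0\sqrt\theta]$ gives $\Omega^{-2}\le c_0^2\theta$.

Define $N=b_0\times\dot e-\dot b_0\times e$. By (4),

$$\dot N=-b_0\times F_d+T\,b_0\times b-\ddot b_0\times e+b_0\times\Delta . \tag{16}$$

On $\mathcal J$, the second term is $O(c_0\theta)$ by Lemma 1. The third has norm at most $c_0\theta$.

Write $b_0=\bar b+\theta k(\Omega s)$, where $\bar b$ is constant and $k$ is a unit vector rotating at unit rate in the plane normal to $h(t_0)$. Let $F_0$ be the value of $F_d$ at the left end of $\mathcal J$. The bounds on $\dot F_d$ and $\ddot F_d$ give

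$$b_0\times F_d=(\text{an affine function of }s)+\theta\,k(\Omega s)\times F_0+O(\Omega^{-2}+\theta/\Omega),$$

and this remainder is $O(c_0\theta)$.

At some phase, $k$ is perpendicular to $F_0$. Let $m$ be the unit vector along $k\times F_0$ at that phase. Then $m^\top(k(\Omega s)\times F_0)=\|F_0\|\cos(\Omega s+\phi)$ for some $\phi$. Integrating (16) gives

$$m^\top N=(\text{a quadratic in }s)-\frac{\theta\|F_0\|}{\Omega}\sin(\Omega s+\phi)+O(c_0\theta/\Omega). \tag{17}$$

We have $b_0\times\dot e=N+\dot b_0\times e$ and $\frac{d}{ds}(b_0\times e)=N+2\dot b_0\times e$, with $\|\dot b_0\times e\|\le c_0\theta/\Omega$. Hence (17) also holds with either of these vectors in place of $N$. A second integration gives

$$m^\top(b_0\times e)=(\text{a cubic in }s)+\frac{\theta\|F_0\|}{\Omega^2}\cos(\Omega s+\phi)+O(c_0\theta/\Omega^2).$$

Now apply the fourth difference with step $\pi/\Omega$, divided by $16$. This operator annihilates cubics and reproduces both sinusoids, and the absolute values of its coefficients sum to one. Since $\|F_0\|\ge\kappa$, every $s$ in the first fifth of $\mathcal J$ satisfies

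$$\max_{0\le j\le4}\|e(s+j\pi/\Omega)\|\ge\big(\kappa|\cos(\Omega s+\phi)|-Cc_0\big)\,\theta/\Omega^2,$$

$$\max_{0\le j\le4}\|\dot e(s+j\pi/\Omega)\|\ge\big(\kappa|\sin(\Omega s+\phi)|-Cc_0\big)\,\theta/\Omega .$$

Choose $c_0$ so that $Cc_0\le\kappa/4$. Each of $|\cos(\Omega s+\phi)|$ and $|\sin(\Omega s+\phi)|$ is at least $1/2$ on a subset of the first fifth of measure $2\pi/(3\Omega)$. For every point of that subset, one of its five translates satisfies the corresponding inequality of the lemma. The five translates lie in different fifths of $\mathcal J$, so each inequality holds on a set of measure at least $2\pi/(3\Omega)>1/\Omega$. ∎
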